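# Minimax Value Function Bounds for Bayesian Reinforcement Learning with Shared Dirichlet Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Kim (2015) bracket the Bayes-optimal value of an MDP with a Dirichlet prior by adding $t+1$ virtual transitions at lookahead step $t$. Their bounds read the prior only through its transition counts, and they stay valid when state-action pairs share unknown parameters. We determine how far bounds with these two properties can be tightened in the worst case. If sharing is unrestricted, the width obtained with unlimited lookahead can be reduced by the discount factor $\gamma$ and no further. If at most $K$ pairs share each parameter, the optimal width is that of a schedule which stops growing at $\ln K/\ln\ln K$, up to a factor $1+o(1)$ as $K\to\infty$. This holds uniformly in the discount factor and the counts. Value iteration attains this width, and the lower bound holds regardless of computation time. For factored MDPs with binary unknown variables and $\gamma\ge1/2$, we also find the exact order of the worst-case error of the mean model.

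## Introduction

Model-based Bayesian reinforcement learning (BRL) treats the unknown transition probabilities of an MDP as random and plans over the resulting beliefs. Since exact planning is expensive, many algorithms use upper and lower bounds on the Bayes-optimal value that can be computed without tracking the belief.

Virtual transitions are a standard source of such bounds. BOLT (Araya-López, Thomas, and Buffet 2012) gives each state-action pair as many favorable observations as there are steps in the horizon. Lee and Kim (2015) let the number grow with the lookahead step, and use unfavorable observations for a lower bound. They state their result for independent Dirichlet priors, but the argument only needs that $t$ steps produce at most $t$ observations. It therefore also covers tied priors (Poupart et al. 2006), without knowing which pairs are tied.

In this paper, we ask how much of this linear growth is necessary. Scale values to $[0,1]$, let $H=1/(1-\gamma)\ge2$, and suppose that every pair has total count at least $n$. The Lee–Kim interval has worst-case width of order $\min\{1,H^2/n\}$. We show that, for large $K$, the best worst-case width of any count-based interval that is valid whenever at most $K$ pairs share a parameter has order

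$$\min\Big\{1,\ \frac Hn\,\min\Big(H,\frac{\ln K}{\ln\ln K}\Big)\Big\},$$

and we identify it up to a factor $1+o(1)$. The linear schedule is thus optimal under unrestricted sharing, but it can be capped when the sharing is limited. Every domain has $K\le|S||A|$. We then turn to factored domains, which Lee and Kim leave as future work. With $M$ unknown binary variables, the Bayes-optimal value differs from that of the mean model by $\Theta(\min\{1,\sqrt M H/n\})$ in the worst case.

## Background and Related Work

We consider finite sets $S$ and $A$, a discount factor $\gamma\in(0,1)$, and known rewards $R(s,a,s')\in[0,1-\gamma]$. All values then lie in $[0,1]$. We write $H=1/(1-\gamma)$ and $\mu f=\sum_z\mu(z)f(z)$.

A *shared prior* $b$ partitions the state-action pairs into groups. Group $g$ has a finite outcome set and an unknown distribution $\theta_g\sim\mathrm{Dir}(\alpha_g)$ on it. The parameters $\alpha_g(z)$ are positive with sum $n_g$, and different groups are independent. Executing a pair $x=(s,a)$ in group $g$ draws and reveals an outcome $z\sim\theta_g$. The next state is a known function $f_x(z)$. After $k$ draws from a group, its counts $\alpha_k$ are its prior counts plus the observed ones, and the next outcome has law $P_k=\alpha_k/(n_g+k)$.

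The prior is *$K$-shared* if every group has at most $K$ pairs. The flat Dirichlet multinomial prior is the case $K=1$. The *transition counts* of $b$ are

$$n^{s,a}(s')=\sum_{z:\,f_{s,a}(z)=s'}\alpha_g(z),\qquad n^{s,a}=n_g .$$

They are the parameters of the marginal law of each transition row, and some may be zero. We write $V^*(s,b)$ for the Bayes-optimal value. We write $\bar V(s)$ for the optimal value of the *mean model*, whose transition probabilities are $n^{s,a}(s')/n^{s,a}$.

On our scale, the guarantees for BEB (Kolter and Ng 2009), BOLT, and Lee and Kim (2015) all involve optimism of order $H^2/n$. Kawaguchi and Araya-López (2013) use fewer virtual transitions, but prove optimism for a modified planning objective. Mannor et al. (2007) approximate the bias of plug-in values for a fixed policy.

The closest analogues of our result concern streaming algorithms (Jaeger and Tessaro 2019; Dinur 2020; Shahaf, Ordentlich, and Segev 2020). Dinur shows that an observer with $\log K$ bits of memory has advantage $O(Q\log Q\log K/N)$ in deciding whether $Q$ uniform draws from $N$ items were made with replacement. Those results treat a passive observer of one urn. In our setting the agent has unlimited memory and chooses among many urns with different counts, and $K$ does not limit the number of states.

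Several of our ingredients are known. Virtual transitions to a fictitious state of maximal value appear in Szita and Lőrincz (2008) and Tiapkin et al. (2022). We use the exponential supermartingale of Freedman (1975), and a potential-function form of the total variance argument of Azar, Munos, and Kappen (2013). Our examples adapt collision tests that store part of a sample (Diakonikolas et al. 2019; Shahaf, Ordentlich, and Segev 2020). Storing only rare symbols resembles the use of distinguished points (van Oorschot and Wiener 1999).

## Capped Upper and Lower Bounds

Given a schedule $m_0,m_1,\ldots\ge0$ and a slack $d\ge0$, define

$$U_t(s)=\min\Big\{1,\ \max_a\frac{\sum_{s'}n^{s,a}(s')[R(s,a,s')+\gamma U_{t+1}(s')]+m_t+d}{n^{s,a}+m_t}\Big\},\tag{1}$$

$$L_t(s)=\max\Big\{0,\ \max_a\frac{\sum_{s'}n^{s,a}(s')[R(s,a,s')+\gamma L_{t+1}(s')]-d}{n^{s,a}+m_t}\Big\}.\tag{2}$$

Thus step $t$ uses $m_t$ virtual transitions of value $1$ or $0$. Both right-hand sides are monotone $\gamma$-contractions on $[0,1]$-valued functions of $(t,s)$, so the solutions are unique. Comparison with the Bellman equation of the mean model gives $L_t\le\bar V\le U_t$.

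Lee and Kim take $m_t=t+1$ and $d=0$, and truncate after $\eta$ steps. They direct virtual transitions to the best or worst real successor, which can only narrow the interval. We compare with their bounds in the limit $\eta\to\infty$. The first part of the next statement is their argument.

**Proposition 1.** *If $m_t\ge t$ for all $t$, then $L_0(s)\le V^*(s,b)\le U_0(s)$ for every shared prior. The Lee–Kim bounds are also valid for every shared prior. For any schedule, if all $n^{s,a}\ge n$, then*

$$U_0(s)-L_0(s)\le\sum_{t\ge0}\gamma^t\,\frac{m_t+2d}{n+m_t}\prod_{j<t}\frac{n}{n+m_j}.\tag{3}$$

*Proof.* At time $t$, a group has received $k\le t\le m_t$ observations. For any function $Y\le y^*$ of the outcome,

$$P_kY\le\frac{\alpha_gY+ky^*}{n_g+k}\le\frac{\alpha_gY+m_ty^*}{n_g+m_t}.$$

Take $Y=R+\gamma U_{t+1}$, and let $y^*$ be $1$ or the value of the best real successor. Under every policy, the conditional expectation of $R_t+\gamma U_{t+1}(s_{t+1})$ is then at most $U_t(s_t)$. The reverse inequality holds for $L$ under its greedy policy. Summing over time proves validity.

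Let $\delta_t=\max_s(U_t(s)-L_t(s))\le1$. The expression $(n'\gamma\delta_{t+1}+m_t+2d)/(n'+m_t)$ is nonincreasing in $n'$, so its value at $n'=n$ bounds $\delta_t$. Unrolling gives (3). □

We now show that the schedule may stop growing.

**Theorem 1.** *Given $K\ge1$ and $\lambda\ge1$, let*

$$c=\Big\lceil\frac{\ln K}{\lambda}\Big\rceil,\qquad d=\frac{\ln K}{\lambda^2}+20\lambda e^\lambda,\qquad m_t=\min(t,c).$$

*Then $L_0(s)\le V^*(s,b)\le U_0(s)$ for every $K$-shared prior $b$, every state $s$ and every $\gamma$.*

The agent may keep using a group only when its observations have been lucky, so a deviation bound at a fixed time is not enough. The following lemma charges deviations to the draws that are actually made. Put $C=\lambda^2e^\lambda$.

**Lemma 1.** *Consider a group with total prior count $n$. Let $1/\lambda\le r\le1$, and let $\zeta$ map outcomes to $[-1,r]$. Define*

$$v_k=\frac{\alpha_k\zeta^2}{n},\qquad F_k=\exp\Big(\frac{\lambda n}{r}(P_k-P_0)\zeta-C\sum_{j<k}v_j\Big),\qquad\Psi_k=\frac{(\sqrt{F_k}-1)^2}{v_k},$$

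*with $\Psi_k=0$ if $\zeta\equiv0$. Then $\Psi_0=0$. For $k\le n$, conditionally on the first $k$ draws,*

$$\mathbb E\,\Psi_{k+1}\le\Psi_k+(9C^2-F_k)/6 .$$

*Proof.* The case $\zeta\equiv0$ is immediate. Otherwise $0<v_k\le2$, $v_k\le v_{k+1}$, and $P_k\zeta^2\le v_k$. Let $z$ be the next outcome and put

$$X=\frac{\lambda n\,\zeta(z)}{r(n+k+1)}.$$

Then $F_{k+1}=F_k\exp(X-\mathbb EX-Cv_k)$, with $X\le\lambda$ and $\mathbb EX^2\le\lambda^4v_k$. Since $(e^x-1-x)/x^2$ is increasing,

$$\mathbb E\,e^{X-\mathbb EX}\le\exp\Big(\frac{e^\lambda-1-\lambda}{\lambda^2}\,\mathbb EX^2\Big)\le e^{(C-1)v_k}.$$

Hence $\mathbb EF_{k+1}\le F_ke^{-v_k}\le F_k(1-v_k/3)$. Jensen's inequality gives $\mathbb E\sqrt{F_{k+1}}\ge\sqrt{F_k}(1-Cv_k/2)$. Together these yield

$$\mathbb E(\sqrt{F_{k+1}}-1)^2\le(\sqrt{F_k}-1)^2+v_k\big(C\sqrt{F_k}-F_k/3\big).$$

Use $C\sqrt{F_k}\le F_k/6+3C^2/2$, divide by $v_k$, and recall that $v_{k+1}\ge v_k$. □

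The term $\sum_jv_j$ will be absorbed by the concavity of

$$\phi(u,D)=u+D(1-u^2/2).$$

Let $u,u'\in[0,1]$, $R\in[0,1-\gamma]$, $D'\ge D\ge0$, and $\zeta=R+\gamma u'-u$. Convexity gives $(R+\gamma u')^2\le1-\gamma+\gamma u'^2$. It follows that

$$R+\gamma\phi(u',D')\le\phi(u+\zeta,D')\le\phi(u,D)+(1-Du)\zeta-\tfrac D2\zeta^2+(D'-D).\tag{4}$$

*Proof of Theorem 1.* Fix any policy. By uniqueness, $U_t=U_c$ for $t\ge c$. For a pair $x=(s,a)$, let

$$\zeta_{t,x}(z)=R(s,a,f_x(z))+\gamma U_{t+1}(f_x(z))-U_t(s)\in[-1,\,1-U_t(s)].$$

Let $F^x$ and $\Psi^x$ be the processes of Lemma 1 for $\zeta_{c,x}$ and $r=\max\{1-U_c(s),1/\lambda\}$. They are updated at every draw from the group of $x$, starting at time $0$. Let $k_g(t)$ be the number of draws from $g$ before time $t$. Put $\kappa=4C/\lambda=4\lambda e^\lambda>10$ and $\Gamma=9KC^2$, and define

$$D_t=\kappa\sum_g\frac{k_g(t)}{n_g},\qquad\Phi_t=\min\Big\{1,\ \phi(U_t(s_t),D_t)+\frac{6}{\lambda\Gamma}\sum_g\sum_{x\in g}\frac{\Psi^x_{k_g(t)}}{n_g}\Big\}.$$

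We have $\Phi_0=U_0(s_0)$ and $\Phi_t\ge0$. For the upper bound it therefore suffices to show that, given the history and the action at time $t$,

$$\mathbb E[R_t+\gamma\Phi_{t+1}]\le\Phi_t.\tag{5}$$

This is clear if $\Phi_t=1$, so assume $\Phi_t<1$.

Let $x$ be the executed pair and $g$ its group. Abbreviate $u=U_t(s_t)$, $D=D_t$, $n=n_g$, $k=k_g(t)$, $\zeta=\zeta_{t,x}$, and $F=F^x_k$. From $\phi(u,D)<1$ we get $u<1$, $D<1$, and $D\le2(1-u)$. Hence $\omega=1-Du$ lies in $[1/2,1]$. Also $k\le n$, because $\kappa k/n\le D$. Since $u<1$, Eq. (1) implies

$$nP_0\zeta\le-m_t(1-u)-d.\tag{6}$$

Apply (4) with $D'-D=\kappa/n$, using $D\ge\omega\kappa k/n$. Apply Lemma 1 to each of the at most $K$ pairs in $g$, keeping the negative term only for $x$. We obtain

$$n\big(\mathbb E[R_t+\gamma\Phi_{t+1}]-\Phi_t\big)\le\omega G+\kappa+1-\frac{F}{\lambda\Gamma},\qquad G=nP_k\zeta-\frac{\kappa k}{2}P_k\zeta^2.\tag{7}$$

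Suppose first that $t<c$. Then $k\le t=m_t$, and each observation adds at most $1-u$ to $\alpha_k\zeta$. By (6), $(n+k)P_k\zeta\le-d$. Thus $\omega G\le-d/4\le-5\kappa/4$, and the right side of (7) is negative.

Suppose next that $t\ge c$. By the definition of $F$,

$$n(P_k-P_0)\zeta=\frac r\lambda\ln F+\frac{rC}{\lambda}\sum_{j<k}v_j .$$

Since $\sum_{j<k}v_j\le kv_k\le2kP_k\zeta^2$, the last term is at most $\frac{\kappa k}2P_k\zeta^2$. For the first term, use $\ln F\le\ln\Gamma+F/\Gamma$, $r\le\min\{1,\,1-u+1/\lambda\}$, and $\ln(9C^2)\le6\lambda$. These give

$$\frac r\lambda\ln F\le c(1-u)+\frac{\ln K}{\lambda^2}+6+\frac F{\lambda\Gamma}.$$

With (6), we get $G\le-(5\kappa-6)+F/(\lambda\Gamma)$. The right side of (7) is then at most $-(5\kappa-6)/2+\kappa+1<0$. This proves (5).

For the lower bound, let $\pi$ choose at time $t$ an action attaining the inner maximum in (2). Replace $R$ by $1-\gamma-R$ and $U_t$ by $1-L_t$, which is also constant in $t$ for $t\ge c$. Eq. (2) gives (6) for every pair executed by $\pi$ whenever $u<1$. This was the only other use of (1). Hence $1-V^\pi(s,b)\le1-L_0(s)$. □

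The tables $U_c$ and $L_c$ are fixed points of stationary value iterations costing $O(|S|^2|A|)$ per sweep, and $c$ further sweeps give $U_0$ and $L_0$. By monotonicity, the iterations may be started from $1$ and $0$ and stopped at any time without losing validity.

The tables can also be reused in tree search. Monotonicity shows that the schedule $j+\min(t,c)$ gives an interval containing that of Theorem 1 at every belief within $j$ observations of $b$.

## Analysis on the Smallest Possible Width

**Definition 1.** *A count-based rule maps $S,A,R,\gamma$, the transition counts, and a state $s$ to an interval. It is $K$-valid if the interval contains $V^*(s,b)$ for every $K$-shared prior $b$ with those counts. Let $W_K(n,\gamma)$ be the infimum, over $K$-valid rules, of the worst-case width on inputs with all $n^{s,a}\ge n$. Let $\Delta_K(n,\gamma)$ be the supremum of $|V^*(s,b)-\bar V(s)|$ over $K$-shared priors with such counts. We write $K=\infty$ for unrestricted sharing.*

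A rule may use any amount of computation. For $c\in(0,\infty]$, define

$$\sigma_t=\prod_{j=0}^t\frac{n}{n+\min(j,c)},\qquad w_t=\gamma^t\sigma_t,\qquad B_c=\frac1n\sum_{t\ge0}w_t\min(t,c).$$

The quantity $B_c=B_c(n,\gamma)$ is the right side of (3) for $m_t=\min(t,c)$ and $d=0$.

**Theorem 2.** *Let $\ell_K=\ln K/\ln\ln K$. As $K\to\infty$, uniformly in $n>0$ and $\gamma\in(0,1)$,*

$$W_K=(1+o(1))B_{\ell_K}\qquad\text{and}\qquad\Delta_K=(1+o(1))B_{\ell_K}.$$

*Moreover, $W_\infty=\Delta_\infty=B_\infty$ for all $n$ and $\gamma$.*

We first collect some properties of $B_c$.

**Lemma 2.**

*(a) $B_c$ increases to $B_\infty$ as $c\to\infty$, and $B_{c'}\le(c'/c)B_c$ for $c'\ge c$.*

*(b) $B_c\le cH/(n+cH)$ for finite $c$.*

*(c) If $\gamma\ge1/2$ and $c\ge1$, then $B_c=\Theta(\min\{1,H\min(H,c)/n\})$.*

*Proof.* With $\sigma_{-1}=1$, we have $\sigma_t\min(t,c)/n=\sigma_{t-1}-\sigma_t$. Summation by parts gives

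$$B_c=(1-\gamma)\sum_t\gamma^t(1-\sigma_t),$$

and monotone convergence follows. Multiplying $c$ by $a\ge1$ replaces $\sigma_t$ by at least $\sigma_t^a$, and $1-\sigma_t^a\le a(1-\sigma_t)$. This proves (a).

Part (b) follows from $\sigma_t\ge(n/(n+c))^{t+1}$.

The upper bound in (c) follows from $w_t\le\gamma^t$ and $B_c\le1$. For the lower bound, $1/\sigma_t\ge1+t\min(t,c)/(2n)$, and the times $t\ge H$ have total weight $\gamma^{\lceil H\rceil}\ge1/8$ in the displayed sum. □

*Proof of the upper bounds in Theorem 2.* Our intervals contain both $V^*$ and $\bar V$, so it suffices to bound their widths. The schedule $m_t=t$ with $d=0$ is always valid and has width at most $B_\infty$.

For large $K$, apply Theorem 1 with $\lambda=\ln\ln K-3\ln\ln\ln K$. Then $c\sim\ell_K$ and $d=O(\ln K/(\ln\ln K)^2)=o(c)$. Let $w_t$ be the weights for this $c$. They decrease from $w_0=1$, so

$$\sum_{t\le c}tw_t\ge\frac{c(c+1)}2w_c\ge\frac{cw_c}2\sum_{t\le c}w_t .$$

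Adding the terms $t>c$ gives $nB_c\ge\frac{cw_c}{2}\sum_tw_t$. By (3), the capped interval has width at most

$$B_c\Big(1+\frac{4d}{cw_c}\Big).\tag{8}$$

When $w_c$ is small, the linear schedule is already narrow enough. Let $\Sigma=\sum_ttw_t$, which is at least $nB_\infty$. Since $w_{c+j}\le w_cw_j$, we have $\Sigma-nB_c=\sum_jjw_{c+j}\le w_c\Sigma$. Therefore

$$B_\infty\le B_c/(1-w_c).\tag{9}$$

Use (8) if $w_c\ge\sqrt{d/c}$, and (9) otherwise. The intersection of the capped and linear intervals has width at most $(1+O(\sqrt{d/c}))B_c$. By Lemma 2(a), this is $(1+o(1))B_{\ell_K}$. □

For the lower bounds, we construct a chain that records symbols and waits for one of them to recur.

**The recorder.** Fix integers $q>\ell\ge1$ and a number $0<p\le1/q$. There is one action. The outcomes are *symbols* $1,\dots,q$, each with prior count $np$, and a *blank* with prior count $n(1-qp)$. The blank is omitted if its count is zero.

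The states are an absorbing goal and all sets $I$ of at most $\ell$ symbols. The initial state is $\emptyset$. For each $I$, fix a set $\hat I\supseteq I$ of exactly $\ell$ symbols. In state $I$:

- an outcome in $\hat I$ leads to the goal;
- any other symbol $z$ leads to $I\cup\{z\}$, provided that $|I|<\ell$;
- in all remaining cases the state is unchanged.

Transitions that end in the goal pay $1-\gamma$, and all others pay $0$. The value is thus $\mathbb E\gamma^\tau$, where $\tau\ge0$ is the step that first enters the goal.

Under the *tied* prior, all sets $I$ form one group. Under the *untied* prior, each forms its own group. In both, the goal is a separate group with one outcome of count $n$. The two priors have identical transition counts.

In the mean model, the goal is entered with probability $h=\ell p$ from every $I$. All these states therefore have value $\bar V=h/(1-\gamma+\gamma h)\le hH$.

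**Lemma 3.** *The untied value satisfies $V_{\rm untied}\le\bar V$. Under the tied prior, let $J_t$ be the size of the recorded set at time $t$. Then*

$$V_{\rm tied}-\bar V=(1-\gamma\bar V)\sum_{t\ge0}a_t,\qquad a_t=\gamma^t\,\mathbb E\Big[\mathbf 1_{\tau\ge t}\,\frac{J_t-th}{n+t}\Big].$$

*Proof.* For the untied prior, use downward induction on $|I|$. A state is never revisited after it is left, and the parameters of later states are independent of its own. Let $\xi$ be the unknown probability of leaving $I$, with mean $\bar\xi$. Under a Dirichlet law, the conditional distribution of the exit outcome is independent of $\xi$, and its mean is the exit distribution of the mean model. The value at $I$ is therefore at most

$$\mathbb E\Big[\frac{\xi}{1-\gamma+\gamma\xi}\Big]\frac{h+\gamma(\bar\xi-h)\bar V}{\bar\xi}\le\frac{h+\gamma(\bar\xi-h)\bar V}{1-\gamma+\gamma\bar\xi}=\bar V,$$

by Jensen's inequality.

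For the tied prior, suppose that $\tau\ge t$ and the state is $I$. Each symbol of $I$ has appeared exactly once. If $|I|<\ell$, no other symbol has appeared, and otherwise $\hat I=I$. So the goal is entered with probability

$$h_t=\frac{nh+J_t}{n+t}.\tag{10}$$

Now $h_t+(1-h_t)\gamma\bar V-\bar V=(h_t-h)(1-\gamma\bar V)$. Multiply by $\gamma^t\mathbf 1_{\tau\ge t}$, take expectations, and sum over $t$. □

*Proof of the lower bounds in Theorem 2.* Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer, and set

$$q=\ell^2/\epsilon^3,\qquad p=\min\{1/q,\ \epsilon/(\ell H)\}.$$

The tied group has at most $(eq/\ell)^\ell=(e\ell/\epsilon^3)^\ell$ pairs. Let $\ell$ be the largest integer for which this is at most $K$, so that $\ell\sim\ell_K$.

A $K$-valid interval contains both $V_{\rm tied}$ and $V_{\rm untied}$. Since $\bar V\le\epsilon$, Lemma 3 shows that $W_K$ and $\Delta_K$ are at least $(1-\epsilon)\sum_ta_t$. Below, $o(1)$ refers to $\ell\to\infty$ with $\epsilon$ fixed, uniformly in $n$ and $\gamma$.

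*Case 1: $H\le\ell/\epsilon^2$.* There is no blank, $h=\epsilon^3/\ell$, and $J_t=m_t:=\min(t,\ell)$ whenever $\tau\ge t$. Take $\sigma_t$ and $w_t$ with cap $\ell$. By (10), $h_t\le(nh+m_t)/(n+m_t)$, so $\Pr(\tau\ge t)\ge(1-h)^t\sigma_{t-1}$.

Let $\nu(t)=w_tm_t/(nB_\ell)$, a probability distribution on $t\ge1$. We have $a_0=0$. For $1\le t\le q$ we have $th\le m_t$, and so

$$a_t\ge B_\ell\,\nu(t)(1-h)^t\Big(1-\frac{th}{m_t}\Big)\frac{n+m_t}{n+t}\ge B_\ell\,\nu(t)\Big[1-2th-\frac{(t-\ell)^+}{n+\ell}\Big].$$

The bracket is negative for $t>q$, so summing the right side over all $t$ gives a lower bound on $\sum_{t\le q}a_t$. From $t=\ell$ on, $\nu$ decays geometrically with ratio $\gamma n/(n+\ell)$. Hence the $\nu$-mean of $(t-\ell)^+$ is at most $\min(H,n/\ell)$, and

$$\sum_{t\le q}a_t\ge B_\ell\big(1-2h(\ell+H)-1/\ell\big)\ge(1-4\epsilon-o(1))B_\ell .$$

For the remaining terms, $a_t\ge-\gamma^tth/(n+1)$ and $B_\ell\ge\gamma/(n+1)$. Thus

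$$\sum_{t>q}a_t\ge-B_\ell\,h\gamma^q(qH+H^2)=-o(1)B_\ell,$$

because $\gamma^q\le e^{-\ell/\epsilon}$, while $q$ and $H$ are polynomially bounded in $\ell$.

*Case 2: $H>\ell/\epsilon^2$.* Here $h=\epsilon/H$ and $qp=\ell/(\epsilon^2H)$. Put $y=\ell H/n$. By Lemma 2(b), it suffices to compare with $y/(1+y)$.

Definition 1 allows counts larger than $n$. If $y>1/\epsilon$, we raise $n$ until $y=1/\epsilon$, which reduces $y/(1+y)$ by a factor of at most $1+\epsilon$. We may therefore assume $y\le1/\epsilon$, and then $H/n=o(1)$.

Let $t_1=\lceil2\epsilon^2H\rceil$. At a time $t<t_1$ with $\tau\ge t$ and $J_t<\ell$, a new symbol is recorded with probability

$$\frac{n(q-\ell)p}{n+t}\ge(1-o(1))\frac{\ell}{\epsilon^2H}.$$

Comparison with a binomial variable of mean $(2-o(1))\ell$ gives $\Pr(\tau\ge t_1,\,J_{t_1}<\ell)=o(1)$. By (10), $h_t\le(\epsilon+y)/H$. So for all $t\ge t_1$,

$$\Pr(\tau\ge t,\,J_t=\ell)\ge\Big(1-\frac{\epsilon+y}H\Big)^t-o(1).$$

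Using $n/(n+t)\ge1-t/n$ and $\sum_tt\gamma^t\le H^2$, we obtain

$$\begin{aligned}\sum_ta_t&\ge\frac yH\sum_{t\ge t_1}\gamma^t\Big[\Pr(\tau\ge t,\,J_t=\ell)-\frac tn\Big]-\frac{hH^2}{n}\\&\ge\frac yH\sum_{t\ge t_1}\Big(1-\frac{1+\epsilon+y}{H}\Big)^t-o(1)\,y\\&\ge y\Big[\frac1{1+\epsilon+y}-2\epsilon^2-o(1)\Big]\ \ge\ (1-5\epsilon-o(1))\frac y{1+y}.\end{aligned}$$

The last step uses $1+y\le2/\epsilon$.

In both cases, $W_K$ and $\Delta_K$ are at least $(1-7\epsilon-o(1))B_\ell$. Apply Lemma 2(a) and let $\epsilon\to0$. Finally, $W_\infty\ge W_K$ and $\Delta_\infty\ge\Delta_K$ for all $K$, and $B_{\ell_K}\to B_\infty$. □

We can now say exactly how much the original bounds lose.

**Corollary 1.** *With unlimited lookahead and counts at least $n$, the Lee–Kim interval has worst-case width $B_\infty/\gamma=W_\infty/\gamma$. It has this width even on a two-state domain with $K=1$.*

*Proof.* For $m_t=t+1$ and $d=0$, the right side of (3) equals $B_\infty/\gamma$, by a shift of the index. For equality, take two states, each with its whole count $n$ on a self-loop. Transitions into the second state pay $1-\gamma$, and the others pay $0$. At the first state, the lower bound is $0$. The upper bound sends all virtual transitions to the second state and equals $B_\infty/\gamma$. □

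For $K=1$, Theorem 1 with $\lambda=1$ gives width $O(H/n)$. In that case the counts determine the prior, so there is no lower bound of the kind in Theorem 2. For large $K$, the number of virtual transitions in Theorem 1 is asymptotically optimal.

**Corollary 2.** *If (1) and (2) are $K$-valid with $m_t\le c$ and slack $d$, where $c$ and $d$ depend only on $K$, then $c+2d\ge(1-o(1))\ln K/\ln\ln K$.*

*Proof.* By (3), the width is at most $(c+2d)H/n$. If we let $n\to\infty$ and then $\gamma\to1$, the quantity $nB_{\ell_K}/H$ tends to $\ell_K$. Apply Theorem 2. □

## Factored Domains

In a factored MDP, the state is a tuple of variables whose next values are drawn independently from conditional probability tables. Suppose that $M$ variables have unknown tables and at most $q\ge2$ values each. Every row of these tables has an independent Dirichlet prior (Ross and Pineau 2008) with total count at least $n$. The other variables have known tables, and the parent sets and rewards are arbitrary.

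One step now makes $M$ draws, and a row may be shared by exponentially many states. Giving each row $t$ virtual transitions guarantees a width of $O(MH^2/n)$. The next result saves a factor of order $\sqrt M H$ when $q$ is bounded.

**Theorem 3.** *In every such model,*

$$|V^*(s,b)-\bar V(s)|\le4\sqrt{M(q-1)}\,H/n .$$

*Conversely, for $q=2$ and all $M\ge1$, $n>0$ and $\gamma\ge1/2$, there is such a model with one action in which $V^*-\bar V=\Omega(\min\{1,\sqrt MH/n\})$, with an absolute implied constant.*

*Proof.* Let $\beta=\sqrt{M(q-1)}H/n$. We may assume $\beta\le1/4$. Fix a policy. At time $t$, let $P$ be the predictive law of the next state, and let $\bar P$ be its law in the mean model. Put

$$\rho_t^2=\sum_{s'}\Big(\sqrt{P(s')}-\sqrt{\bar P(s')}\Big)^2\le\mathrm{KL}(P\|\bar P).$$

Both laws are products. So $\rho_t^2$ is at most the sum, over all table rows, of the divergence of the row's posterior mean $P_k$ from its prior mean $P_0$. Since $P_k$ is a martingale, one draw increases this sum in expectation by

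$$\mathbb E\,\mathrm{KL}(P_{k+1}\|P_k)\le\mathbb E\,\chi^2(P_{k+1}\|P_k)\le\frac{q-1}{(n+k+1)^2}.$$

Hence $\mathbb E\rho_t^2\le tM(q-1)/n^2$, and $\sum_t\gamma^t\mathbb E\rho_t^2\le\beta^2$.

Let $\zeta(s')=R(s_t,a_t,s')+\gamma\bar V(s')-\bar V(s_t)$, so that $|\zeta|\le1$ and $\bar P\zeta\le0$. Write

$$P-\bar P=2\sqrt P\big(\sqrt P-\sqrt{\bar P}\big)-\big(\sqrt P-\sqrt{\bar P}\big)^2 .$$

The Cauchy–Schwarz inequality gives

$$P\zeta\le2\rho_t\sqrt{P\zeta^2}+\rho_t^2\le\beta P\zeta^2+(1+1/\beta)\rho_t^2 .$$

Apply (4) with $u=\bar V(s_t)$ and $D=D'=2\beta$, and sum over time. The value of the policy is at most

$$\phi(\bar V(s),2\beta)+(1+1/\beta)\beta^2\le\bar V(s)+4\beta .$$

For the other direction, apply the same argument to an optimal policy of the mean model, with rewards $1-\gamma-R$ and values $1-\bar V$.

For the example, let $T=\lfloor H\rfloor\ge2$ and $p=1/(20T\sqrt M)$. By raising $n$ if necessary, assume $n\ge20T\sqrt M$. The unknown variables are $M$ coins without parents, with independent biases $\theta\sim\mathrm{Beta}(np,n(1-p))$.

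The known variables are a clock and two bits per coin. The bits record whether the coin shows heads during times $1,\dots,T$ and during times $T+1,\dots,2T$. From time $2T+1$ on, the reward is $1-\gamma$ if some coin has both bits set. All other rewards are $0$. With $\psi(\theta)=(1-(1-\theta)^T)^2$,

$$V^*-\bar V=\gamma^{2T+1}\big[(1-\psi(p))^M-(1-\mathbb E\psi(\theta))^M\big].\tag{11}$$

We have $\psi''(0)=2T^2$ and $|\psi'''|\le8T^3$ on $[0,1]$. So $\psi(\theta)-T^2\theta^2+\frac43T^3\theta^3$ is convex. The Beta moments satisfy

$$\operatorname{Var}\theta=\frac{p(1-p)}{n+1},\qquad\mathbb E\theta^3-p^3\le\frac{p}{n+1}\Big(3p+\frac2n\Big).$$

Jensen's inequality now gives

$$\mathbb E\psi(\theta)-\psi(p)\ge\frac{T^2p}{n+1}\Big(1-p-4Tp-\frac{8T}{3n}\Big)\ge\frac{T^2p}{2(n+1)}=:\delta .$$

Here $M\delta=\sqrt MT/(40(n+1))\le1/800$, and $M\psi(p)\le MT^2p^2=1/400$. The bracket in (11) is therefore at least $M\delta(1-\psi(p)-\delta)^{M-1}\ge M\delta/2$. Since $\gamma^{2T+1}\ge1/32$, the claim follows. □

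## Conclusion and Future Work

We determined the asymptotically smallest worst-case width of count-based value bounds under shared Dirichlet priors. With unrestricted sharing, the bounds of Lee and Kim become exactly minimax once $t+1$ is replaced by $t$. With at most $K$ pairs per parameter, the schedule can be capped at $(1+o(1))\ln K/\ln\ln K$, with a slack of smaller order, and no count-based rule is asymptotically narrower.

These are worst-case statements. The constants in Theorem 1 are large, and we do not claim an improvement on small benchmark domains. The capped interval need not lie inside the Lee–Kim interval, although the two can always be intersected. The best cap for small $K$ remains open, as does the gain available to efficient rules that also read which pairs are tied.
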